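\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\FmuL}{\mathcal{F}_{\mu,L}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\COP}{\mathrm{COP}_5}

\begin{document}
\title{Limits of the Analysis of Optimization Algorithms\\ via Semidefinite Programming}
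\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case behavior of a first-order method with fixed step sizes is described exactly by a semidefinite program (SDP). We prove a converse. On smooth strongly convex functions, no SDP of any size describes the inequalities that are valid for two steps of gradient descent with the Armijo, Goldstein or Wolfe rule, whatever the parameters. The same holds for seven steps with exact line search. Backtracking does have an exact SDP, but for standard parameters its size must be exponential in a power of the number of steps. More generally, once the analysis may use auxiliary points, a single continuously varying coefficient in a first-order method rules out an exact SDP. For gradient methods defined by linear tests this gives a dichotomy: an exact SDP exists if and only if there are finitely many possible step sizes. Finally, we determine the power of the sum-of-squares hierarchy of Tan, Varvitsiotis and Tan. As originally stated, all its levels coincide with the first. After a normalization, it converges to the true worst case of the three inexact line searches in all dimensions at once, but from two steps on no level is exact.
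\end{abstract}

\section{Introduction}
Many of the sharpest convergence results for first-order methods have been found by solving semidefinite programs. The reason is a theorem of Taylor, Hendrickx and Glineur~\cite{THG}: if the step sizes are fixed in advance, then one SDP describes everything that the method can do on smooth strongly convex functions. In practice, however, step sizes are usually chosen by a line search or another adaptive rule. In this work we ask whether such methods also have an exact description by an SDP, possibly a much larger one.

To make the question concrete, consider $N$ steps of an algorithm applied to an $L$-smooth, $\mu$-strongly convex function $f$ with minimizer $\bfx_*$. Write $f_k=f(\bfx_k)$ and $\bfg_k=\nabla f(\bfx_k)$. Collect the values $f_k-f_*$ in a vector $\bff$, and the inner products of the vectors $\bfx_k-\bfx_*$ and $\bfg_k$ in a Gram matrix $G$. Objective accuracy, squared distances, squared gradient norms and quadratic Lyapunov functions are all linear in $(\bff,G)$. For such a performance measure $\mathcal P$, the worst case is
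\begin{equation}\label{eq:intro}
\begin{aligned}
t_*(\mathcal P)=\text{minimize}\ \ & t\\
\text{subject to}\ \ & \mathcal P(\bff,G)\le t\,(f_0-f_*)\quad\text{for every run of the algorithm.}
\end{aligned}
\end{equation}
We call an SDP \emph{exact} for the algorithm if the homogeneous linear inequalities in $(\bff,G)$ that hold on its feasible set are precisely those that hold on all runs. Any number of additional variables and arbitrary real coefficients are allowed. This is the sense in which the SDP of~\cite{THG} is exact. It is also the property that makes an automated search for Lyapunov functions lossless~\cite{TVSL,UBTG}.

\subsection{Related Work}

\paragraph{Performance Estimation Problem.}
Drori and Teboulle~\cite{DT14} formulated worst-case analysis as an optimization problem, the Performance Estimation Problem (PEP), and relaxed it to an SDP. The interpolation theorem of~\cite{THG} made the SDP exact for fixed-step methods. Adaptive steps have been treated in three ways. One can relax the step-size rule to linear constraints on $G$~\cite{dKGT,DT20}; de Klerk, Glineur and Taylor~\cite{dKGT} showed that for exact line search this gives the tight contraction factor of $f_k-f_*$. One can study a family of SDPs indexed by the step size, as was done for Polyak steps~\cite{BTA}. Lastly, one can solve a nonconvex problem, as was done for nonlinear conjugate gradient methods~\cite{DFST}. To our knowledge, it has not been shown for any line search that an exact SDP does not exist.

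\paragraph{Sum-of-Squares Hierarchy.}
Our starting point is the paper of Tan, Varvitsiotis and Tan~\cite{TVT}. They proposed a hierarchy of sum-of-squares (SOS) programs as a systematic way to strengthen the PEP relaxation when it is not tight. They identified the first level with the dual of the PEP and used it to bound the rates of the Armijo, Goldstein and Wolfe rules. They left open whether higher levels give better bounds, and whether higher-degree certificates can be transferred from one dimension to all dimensions.

\paragraph{Semidefinite Representability.}
Scheiderer~\cite{Sch} gave the first convex semialgebraic sets with no semidefinite representation, and Fawzi~\cite{Faw} showed that sets of separable quantum states provide further examples. Bodirsky, Kummer and Thom~\cite{BKT} proved that the cone of $5\times5$ copositive matrices has no such representation; see~\cite{Nis} for an extension to symmetric cones. Lee, Raghavendra and Steurer~\cite{LRS} proved superpolynomial lower bounds on the size of semidefinite representations of polytopes. Our impossibility results are reductions to~\cite{BKT} and~\cite{LRS}, carried out with the factorization method of~\cite{GPT,FMPTW}.

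\subsection{Summary of Results}
All results hold for every $0<\mu<L$, unless a further condition is stated.

\medskip
\noindent{\em Inexact line search (Theorem~\ref{thm:inexact}).} Two steps of gradient descent with the Armijo, Goldstein, Wolfe or strong Wolfe rule have no exact SDP. For the noisy Armijo and Goldstein methods of~\cite{TVT}, with the search direction among the variables, one step is enough.

\medskip
\noindent{\em Exact line search (Theorem~\ref{thm:exact}).} Seven steps have no exact SDP. Every semidefinite relaxation already fails on some positive definite performance measure in~\eqref{eq:intro}.

\medskip
\noindent{\em Backtracking (Theorem~\ref{thm:back}).} There is an exact SDP of size $2^{O(N)}$. For standard parameters, every exact SDP has size $2^{\Omega(N^{2/13})}$ as soon as two trial steps lie in $(1/L,1/\mu)$.

\medskip
\noindent{\em General methods (Theorems~\ref{thm:general} and~\ref{thm:dichotomy}).} The SDP of a fixed-step method stays exact when arbitrary auxiliary points are added to the analysis. No method with a continuously varying coefficient has this property. A gradient method defined by linear tests has it if and only if its step sizes take finitely many values.

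\medskip
\noindent{\em The SOS hierarchy (Theorems~\ref{thm:collapse} and~\ref{thm:hierarchy}).} The hierarchy of~\cite{TVT} never improves on its first level. A version with the normalization $f_0-f_*=1$ is independent of the dimension and converges to $t_*(\mathcal P)$ for every $\mathcal P$. For two steps of the inexact line searches, infinitely many of its levels are strict improvements.

\medskip
The negative results concern one SDP that is required to work for all performance measures. They do not prevent a relaxation from being tight for a particular measure, as happens in~\cite{dKGT}.

The mechanism is as follows. An adaptive step makes two vectors parallel without fixing their ratio. Near a quadratic of curvature $L$, the interpolation inequalities confine three more vectors to a half-space. These five vectors are enough to encode the part of the copositive cone that has no semidefinite representation.

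\paragraph{Paper Organization.} Section~\ref{sec:approach} develops a criterion for the nonexistence of an exact SDP. Section~\ref{sec:ls} treats line searches, and Section~\ref{sec:general} treats general methods. Section~\ref{sec:sos} draws the consequences for the SOS hierarchy. Section~\ref{sec:conc} lists open questions.

\section{Description of our Approach}\label{sec:approach}

\subsection{Background on Spectrahedral Shadows}
A \emph{spectrahedral shadow of size $m$}, or simply a \emph{shadow}, is a set
\[
S=\{z:\ \mathcal L(z,\xi)\succeq0\ \text{for some }\xi\},
\]
where $\mathcal L$ is an affine map into the symmetric $m\times m$ matrices. Linear images, finite intersections, Minkowski sums and dual cones of shadows are shadows; see, e.g.,~\cite{GN}.

A nonnegative matrix $M$, possibly infinite, has \emph{psd rank at most $m$} if $M_{ab}=\inn{U_a}{V_b}$ for some positive semidefinite (PSD) $m\times m$ matrices $U_a,V_b$. Multiplying rows or columns by nonnegative scalars does not increase the psd rank. A symmetric matrix $A$ is \emph{copositive} if $y^\top Ay\ge0$ for all $y\ge0$, and $\COP$ is the cone of copositive $5\times5$ matrices. We use four known results.

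\begin{itemize}
\item[(R1)] \cite{GPT,FMPTW} Let $S$ be a shadow of size $m$, let $z_b\in S$, and let $\ell_a$ be linear functions that are nonnegative on $S$. Then $(\ell_a(z_b))$ has psd rank at most $m+1$.
\item[(R2)] \cite{BKT} The cone $\COP$ is not a shadow.
\item[(R3)] \cite{Hil}, see also \cite[Theorem~2.2]{LV}. Every extreme ray of $\COP$ is generated by a PSD matrix, by a matrix $e_ie_j^\top+e_je_i^\top$, or by a matrix which, after a permutation and a positive diagonal scaling, has the principal submatrix
\begin{equation}\label{eq:block}
\begin{pmatrix}1&-\cos\phi&\cos(\phi+\chi)\\-\cos\phi&1&-\cos\chi\\\cos(\phi+\chi)&-\cos\chi&1\end{pmatrix}
\end{equation}
for some angles $\phi,\chi$. The Horn matrix corresponds to $\phi=\chi=0$.
\item[(R4)] \cite[Theorem~1.1 and Proposition~1.10]{LRS} There are finitely many quadratic polynomials $\pi_a$, nonnegative on $\{0,1\}^N$, such that the matrix $(\pi_a(y))_{a,\,y\in\{0,1\}^N}$ has psd rank $2^{\Omega(N^{2/13})}$.
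\end{itemize}

We will pass to limits repeatedly. That factorizations can be rescaled to be bounded, and hence that bounded psd rank is a closed condition, is known~\cite{BDP,FGPRT}. We prove the version that we need.

\begin{lemma}\label{lem:compact}
Let $M$ be a bounded nonnegative matrix, possibly infinite. If every finite submatrix of $M$ is a limit of matrices of psd rank at most $m$, then $M$ has psd rank at most $m$.
\end{lemma}
\begin{proof}
Consider a factorization $\inn{U_a}{V_b}$ of size $m$ of a finite nonzero matrix with entries at most $C$. Restricting all factors to the range of $\sum_aU_a$, we may assume that this sum is positive definite. Let $\bar U$ maximize the determinant on the convex hull of the $U_a$. After replacing $U_a$ by $\bar U^{-1/2}U_a\bar U^{-1/2}$ and $V_b$ by $\bar U^{1/2}V_b\bar U^{1/2}$, we have $\bar U=I$. First-order optimality gives $\tr(U_a-I)\le0$, and $\tr V_b=\inn{\bar U}{V_b}\le C$. Padding with zeros, we get a factorization of size $m$ with $\tr U_a\le m$ and $\tr V_b\le C$.

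Take $C=1+\sup M_{ab}$. By compactness, every finite submatrix of $M$ has a factorization with these bounds. The set of all families $(U_a),(V_b)$ of PSD matrices obeying the bounds is compact by Tychonoff's theorem. Any finitely many of the closed conditions $M_{ab}=\inn{U_a}{V_b}$ can be met in this set, so all of them can.
\end{proof}

\subsection{Choices Specific to this Work}

\paragraph{Function class.} Fix $0<\mu<L$, and let $\FmuL$ be the class of $L$-smooth, $\mu$-strongly convex functions. Unless stated otherwise, we translate so that $\bfx_*=0$ and $f_*=0$. Define the positive definite quadratic form
\[
Q(\bfg,\bfx)=\frac\mu2\norm{\bfx}^2+\frac{\norm{\bfg-\mu\bfx}^2}{2(L-\mu)}.
\]

\begin{theorem}[\cite{THG}]\label{thm:interp}
Finitely many triples $(\bfx_i,\bfg_i,f_i)$ are points, gradients and values of a function in $\FmuL$ if and only if, for all $i,j$,
\[
h_{ij}:=f_i-f_j-\inn{\bfg_j}{\bfx_i-\bfx_j}-Q(\bfg_i-\bfg_j,\bfx_i-\bfx_j)\ge0 .
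\]
\end{theorem}

Set $\bfp_i=L\bfx_i-\bfg_i$, the gradient of $\frac L2\norm{\bfx}^2-f(\bfx)$ at $\bfx_i$. The inequality $h_{ij}+h_{ji}\ge0$ reads
\begin{equation}\label{eq:coco}
(L-\mu)\inn{\bfp_i-\bfp_j}{\bfx_i-\bfx_j}\ge\norm{\bfp_i-\bfp_j}^2 .
\end{equation}
Taking $j=*$ gives
\begin{equation}\label{eq:star}
\inn{\bfp_i}{\bfg_i}=L\inn{\bfp_i}{\bfx_i}-\norm{\bfp_i}^2\ge0 .
\end{equation}

\paragraph{Runs and exact SDPs.} A \emph{run} consists of $N$ steps of the algorithm on some $f\in\FmuL$, in any dimension and from any starting point. If a rule accepts several step sizes, each of them gives a run. A gradient method stays at $\bfx_k$ when $\bfg_k=0$.

A run \emph{records} the values $f_k$ and the vectors $\bfx_k,\bfg_k$, and further quantities where indicated. We identify it with the point $z=(\bff,G)$, where $G$ is the Gram matrix of the recorded vectors. A \emph{combination} is a linear combination of the recorded vectors with constant coefficients. A \emph{functional} is a linear function of $(\bff,G)$, and it is \emph{valid} if it is nonnegative on every run. The inner product of two combinations is a functional of $G$ alone.

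\begin{definition}
An \emph{exact SDP of size $m$} is a shadow $S$ of size $m$ such that a functional is valid if and only if it is nonnegative on $S$.
\end{definition}

The definition also covers SDPs that search for certificates. If the functionals that such a program certifies form a shadow whose closure is the cone of valid functionals, then the dual cone of that shadow is an exact SDP.

\subsection{Restricting to a Face}
A \emph{limit run} is a list of vectors whose Gram matrix is a limit of positive multiples of Gram matrices of runs. Limit runs satisfy~\eqref{eq:coco} and~\eqref{eq:star}. Similarly, if two combinations satisfy $\bfs=\gamma\bfu$ on every run, with $\gamma$ in a fixed compact set, then they do so on every limit run.

\begin{lemma}\label{lem:face}
Suppose that there is an exact SDP of size $m$. Let $\Phi$ be a valid functional of $G$. Let $z_b$ be finitely many runs with $\Phi=0$, and let $\ell_a$ be finitely many functionals of $G$ that are nonnegative on all limit runs with $\Phi=0$. Then $(\ell_a(z_b))$ has psd rank at most $m+1$.
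\end{lemma}
\begin{proof}
The Gram matrices of limit runs with trace one form a compact set on which $\Phi\ge0$. For $\tau>0$, the functional $\ell_a+\tau\tr G$ is positive where $\Phi$ vanishes on this set. Hence $\ell_a+\tau\tr G+T\Phi$ is valid for large $T$. Its value at $z_b$ tends to $\ell_a(z_b)$ as $\tau\to0$. By Lemma~\ref{lem:compact}, we may therefore assume that every $\ell_a$ is valid.

Let $S$ be the exact SDP, so that $\ell_a\ge0$ on $S$. Every functional that is nonnegative on $S$ is nonnegative at $z_b$. Since $S$ is convex, the bipolar theorem shows that $z_b$ is a limit of nonnegative multiples of points of $S$. Now apply (R1) and Lemma~\ref{lem:compact}.
\end{proof}

\subsection{A Criterion for Nonexistence}
Index $5\times5$ matrices by $0,\dots,4$, and set
\[
K=\{A\in\COP:\ (A_{ij})_{i,j\in\{2,3,4\}}\succeq0\},\qquad Y=\{y\in\R^5:\ y_0=1,\ y_1,\dots,y_4>0\}.
\]
The PSD block is what will allow us to work with a single adaptive step.

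\begin{lemma}\label{lem:K}
The finite submatrices of $(y^\top Ay)_{A\in K,\,y\in Y}$ have unbounded psd rank.
\end{lemma}
\begin{proof}
Suppose not. Rescale the rows and columns to make the matrix bounded, apply Lemma~\ref{lem:compact}, and undo the scaling. This gives PSD matrices of one size with $y^\top Ay=\inn{U_A}{V_y}$ for all $A\in K$ and $y\in Y$. Since a quadratic form that is nonnegative on $Y$ is copositive,
\[
K=\{A:\ (A_{ij})_{i,j\in\{2,3,4\}}\succeq0,\ \text{and some }U\succeq0\text{ has }y^\top Ay=\inn U{V_y}\text{ for all }y\in Y\}.
\]
The equations define a linear subspace of pairs $(A,U)$, so $K$ is a shadow.

The matrix~\eqref{eq:block} is the Gram matrix of the unit vectors in the plane with arguments $0$, $\pi+\phi$ and $\phi+\chi$. By (R3), every extreme ray of $\COP$ therefore has a PSD principal submatrix of order three. So $\COP$ is the Minkowski sum of the copies of $K$ obtained by permuting indices. This makes $\COP$ a shadow, contradicting (R2).
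\end{proof}

For a tuple of vectors $w=(\bfw_0,\dots,\bfw_4)$, let $\norm w^2=\sum_i\norm{\bfw_i}^2$. We call $w$ \emph{aligned} if $\bfw_0=\bfw_1=0$, or if there is a unit vector $\bfe$ such that $\bfw_0,\bfw_1\in\R_+\bfe$ and $\inn{\bfw_j}{\bfe}\ge0$ for $j=2,3,4$.

\begin{theorem}\label{thm:criterion}
Suppose that for every finite $P\subset Y$ and every $\theta\in(0,1)$ there are combinations $w=(\bfw_0,\dots,\bfw_4)$ and a valid functional $\Phi$ of $G$ with the following properties.
\begin{itemize}
\item[(a)] On every limit run with $\Phi=0$, some aligned tuple $w'$ satisfies $\norm{w-w'}\le\theta\norm w$.
\item[(b)] For every $y\in P$ there is a run with $\Phi=0$, $\bfw_0\ne0$ and $\norm{\bfw_i-y_i\bfw_0}\le\theta\norm{\bfw_0}$ for all $i$.
\end{itemize}
Then the algorithm has no exact SDP.
\end{theorem}
\begin{proof}
For $A\in K$, let $F_A(w)=\sum_{i,j}A_{ij}\inn{\bfw_i}{\bfw_j}$. We claim that $F_A\ge0$ on aligned tuples. If $\bfw_0=\bfw_1=0$, only the PSD block contributes. Otherwise, split each vector into its component along $\bfe$ and its orthogonal part. The components along $\bfe$ contribute a nonnegative amount by copositivity. The orthogonal parts vanish for $i=0,1$, so they involve only the PSD block. This proves the claim.

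With $w'$ as in (a), we have $|F_A(w)-F_A(w')|\le\norm A\norm{w-w'}\norm{w+w'}\le3\theta\norm A\norm w^2$, where $\norm A$ is the operator norm. Hence the functional
\[
\ell_A=F_A(w)+3\theta\norm A\norm w^2
\]
is nonnegative on all limit runs with $\Phi=0$.

Suppose that there is an exact SDP of size $m$. Fix $P$ and finitely many $A\in K$, and let $z_y$ be the runs from (b). By Lemma~\ref{lem:face}, the matrix $(\ell_A(z_y))$ has psd rank at most $m+1$. Divide each column by the corresponding $\norm{\bfw_0}^2$. As $\theta\to0$, the result converges to $(y^\top Ay)$. By Lemma~\ref{lem:compact} this matrix has psd rank at most $m+1$, which contradicts Lemma~\ref{lem:K}.
\end{proof}

The next lemma is a convenient way to check (a).

\begin{lemma}\label{lem:near}
Let $R,\theta>0$. If $\bfw_1=c\,\bfw_0$ with $c\in[0,R]$, and $\inn{\bfw_j}{\bfw_0}\ge-\frac{\theta^2}{2(1+R)}\norm w^2$ for $j=2,3,4$, then $w$ is within distance $\theta\norm w$ of an aligned tuple.
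\end{lemma}
\begin{proof}
If $(1+R)\norm{\bfw_0}\le\theta\norm w$, replace $\bfw_0$ and $\bfw_1$ by zero. Otherwise let $\bfe=\bfw_0/\norm{\bfw_0}$. Then $\inn{\bfw_j}\bfe\ge-\frac\theta2\norm w$, and it suffices to add $\frac\theta2\norm w\bfe$ to each of $\bfw_2,\bfw_3,\bfw_4$.
\end{proof}

\section{Using the Approach to Obtain Lower Bounds for Line Searches}\label{sec:ls}

\subsection{The Armijo, Goldstein and Wolfe Rules}\label{sec:inexact}
We use the rules in the form studied in~\cite{TVT}. The update is $\bfx_{k+1}=\bfx_k-\gamma_k\bfu_k$ with $\gamma_k>0$, where $\norm{\bfu_k-\bfg_k}\le\delta\norm{\bfg_k}$ for a noise level $\delta\in[0,1)$. When $\delta>0$, the directions $\bfu_k$ are also recorded. Dropping the index $k$ and writing $\Delta(\gamma)=f(\bfx)-f(\bfx-\gamma\bfu)$, the rules are
\begin{align*}
\text{Armijo:}\quad&\Delta(\gamma)\ge\epsilon\gamma\norm\bfu^2,\qquad\Delta(\eta\gamma)\le\epsilon\eta\gamma\norm\bfu^2;\\
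\text{Goldstein:}\quad&\epsilon\gamma\norm\bfu^2\le\Delta(\gamma)\le(1-\epsilon)\gamma\norm\bfu^2;\\
\text{Wolfe }(\delta=0)\text{:}\quad&\Delta(\gamma)\ge c_1\gamma\norm\bfg^2,\qquad\inn{\nabla f(\bfx-\gamma\bfg)}\bfg\le c_2\norm\bfg^2 .
\end{align*}
The strong Wolfe rule bounds the absolute value of the last inner product. Let $\beta=1/(1+\delta)$. The table gives the parameter ranges, which contain those of~\cite{TVT}, and defines two numbers $0<\gamma_-<\gamma_+$.

\begin{center}
\begin{tabular}{llll}
\toprule
Rule&Parameters&$L\gamma_-$&$L\gamma_+$\\
\midrule
Armijo&$0<\epsilon<\beta$, $\eta>1$&$2(\beta-\epsilon)/\eta$&$2(\beta-\epsilon)$\\
Goldstein&$1-\beta<\epsilon<1/2$&$2(\beta-1+\epsilon)$&$2(\beta-\epsilon)$\\
(Strong) Wolfe&$0<c_1<c_2<1$&$1-c_2$&$\min\{2(1-c_1),1+c_2\}$\\
\bottomrule
\end{tabular}
\end{center}

We first derive the properties of these rules that the proof uses. Squaring the noise condition and using $\norm\bfg\ge\beta\norm\bfu$, we get
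\begin{equation}\label{eq:noise}
2\inn\bfg\bfu\ge\norm\bfu^2+(1-\delta^2)\norm\bfg^2\ge2\beta\norm\bfu^2 .
\end{equation}
Smoothness then gives $\Delta(\gamma)\ge\gamma(\beta-L\gamma/2)\norm\bfu^2$, and also $\inn{\nabla f(\bfx-\gamma\bfg)}\bfg\ge(1-L\gamma)\norm\bfg^2$. So the second inequality of each rule forces $\gamma\ge\gamma_-$. The first inequality and strong convexity force $\gamma\le2/(\mu(1-\delta))$. The two smoothness bounds are equalities for a univariate quadratic with $f''=L$ when $\bfg=\beta\bfu$. We obtain the following.

\begin{itemize}
\item[(F1)] Every accepted step lies in the compact interval $[\gamma_-,\,2/(\mu(1-\delta))]$.
\item[(F2)] If $f$ is a univariate quadratic with $f''=L$, and $\bfg=\beta\bfu\ne0$, then every $\gamma\in(\gamma_-,\gamma_+)$ satisfies the inequalities of the rule strictly.
\end{itemize}

\begin{theorem}\label{thm:inexact}
Take any rule and any parameters in the table. If $\delta=0$ and $N\ge2$, or if $\delta>0$ and $N\ge1$, then $N$ steps of the method have no exact SDP. The same holds if the runs are restricted to any fixed dimension $n\ge1$.
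\end{theorem}
\begin{proof}
We verify the hypotheses of Theorem~\ref{thm:criterion} for given $P$ and $\theta$. The runs for (b) will be univariate. They embed in $\R^n$ by adding $\frac\mu2\norm{\cdot}^2$ in the other coordinates. We construct only their first steps, since a run can always be continued with $\bfu_k=\bfg_k$.

\medskip\noindent\emph{The case $\delta=0$.} Fix $\bar\gamma\in(\gamma_-,\gamma_+)$ with $r:=1-L\bar\gamma\ne0$. Fix an open interval $J\subset(\gamma_-,\gamma_+)$ with left endpoint $\gamma_-$ that contains neither $1/L$ nor $-\bar\gamma/r$. Choose $\alpha>0$ such that $\gamma_-+\alpha y_1\in J$ for all $y\in P$. For weights $a_2,a_3,a_4>0$ chosen below, and a small $\lambda>0$ chosen last, set
\begin{gather*}
\bfw_0=\bfg_1,\qquad\bfw_1=\frac{\bfx_1-\bfx_2-\gamma_-\bfg_1}\alpha,\qquad\Phi=\norm{\bfx_0-\bfx_1-\bar\gamma\bfg_0}^2,\\
\bfw_2=\frac{\bfp_1-\bfp_*}{\lambda a_2},\qquad\bfw_3=\frac{\bfp_1-\bfp_2}{\lambda a_3},\qquad\bfw_4=\sgn(r)\,\frac{\bfp_0-\bfp_1}{\lambda a_4}.
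\end{gather*}

Consider a limit run with $\Phi=0$. By (F1), $\bfw_1=c\,\bfw_0$ with $c\in[0,R]$, where $R$ does not depend on $\lambda$. We have $\inn{\bfw_2}{\bfw_0}\ge0$ by~\eqref{eq:star}, and $\inn{\bfw_3}{\bfw_0}\ge0$ by~\eqref{eq:coco} and (F1). Since $\Phi=0$, the vector $\bfv=\bfp_0-\bfp_1$ equals $\bfg_1-r\bfg_0$, and~\eqref{eq:coco} gives $\inn\bfv{\bfg_0}\ge0$. Therefore
\[
\sgn(r)\inn\bfv{\bfg_1}=\sgn(r)\norm\bfv^2+|r|\inn\bfv{\bfg_0}\ge-\norm\bfv^2,
\]
that is, $\inn{\bfw_4}{\bfw_0}\ge-\lambda a_4\norm{\bfw_4}^2$. By Lemma~\ref{lem:near}, (a) holds for small $\lambda$.

For (b), let $y\in P$ and $\gamma=\gamma_-+\alpha y_1$. Use a coordinate on $\R$ whose origin is $x_1$. We look for a function
\[
f(x)=x+\tfrac L2x^2-\psi(x),\qquad\psi(0)=\psi'(0)=0 .
\]
For such a function, $g_1=1$ and $p_j-p_1=\psi'(x_j)$. Prescribe
\begin{align*}
x_*&=-(1+\lambda a_2y_2)/L,&\psi'(x_*)&=-\lambda a_2y_2,\\
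x_2&=-\gamma,&\psi'(x_2)&=-\lambda a_3y_3,\\
x_0&=\bar\gamma\,(1-\sgn(r)\lambda a_4y_4)/r,&\psi'(x_0)&=\sgn(r)\lambda a_4y_4 .
\end{align*}
Substitution shows that $f'(x_*)=0$, $x_1=x_0-\bar\gamma f'(x_0)$, $x_2=x_1-\gamma f'(x_1)$, and $\bfw_i=y_i\bfw_0$ for all $i$.

As $\lambda\to0$, the three points tend to $-1/L$, $-\gamma$ and $\bar\gamma/r$. These limits are nonzero. They are distinct, by the choice of $J$ and because $r+L\bar\gamma=1$. Their order on the line is the same for all $\gamma\in J$. Each prescribed value of $\psi'$ has the same sign as its point. On each side of the origin, give the more distant points sufficiently larger weights $a_j$. Since $P$ is finite, this can be done independently of $\lambda$ so that, for every $y\in P$, the prescribed values and $\psi'(0)=0$ increase from left to right.

Let $\psi'$ be the piecewise linear interpolant of these four values, constant outside their range of points. Its slopes are nonnegative and $O(\lambda)$, so $f\in\FmuL$ for small $\lambda$. Moreover, $\psi$ and $\psi'$ tend to zero uniformly on bounded sets. By (F2), the steps $\bar\gamma$ and $\gamma$ are accepted for small $\lambda$. This proves (b).

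\medskip\noindent\emph{The case $\delta>0$.} Choose $J$ to avoid $\beta/L$, choose $\alpha$ as before, and take $\Phi=0$ and
\[
\bfw_0=\bfu_0,\quad\bfw_1=\frac{\bfx_0-\bfx_1-\gamma_-\bfu_0}\alpha,\quad\bfw_2=\frac{\bfp_0-\bfp_*}{\lambda a_2},\quad\bfw_3=\frac{\bfp_0-\bfp_1}{\lambda a_3},\quad\bfw_4=\frac{\bfg_0-\beta\bfu_0}\lambda .
\]
Again $\bfw_1=c\,\bfw_0$ with $c\in[0,R]$. We have $\inn{\bfw_3}{\bfw_0}\ge0$ by~\eqref{eq:coco} and $\inn{\bfw_4}{\bfw_0}\ge0$ by~\eqref{eq:noise}. By~\eqref{eq:star},
\[
\beta\inn{\bfw_2}{\bfw_0}=\inn{\bfw_2}{\bfg_0}-\lambda\inn{\bfw_2}{\bfw_4}\ge-\lambda\norm w^2 .
\]
So Lemma~\ref{lem:near} gives (a) for small $\lambda$.

For (b), put the origin at $x_0$, let $u_0=1$, and take $f(x)=(\beta+\lambda y_4)x+\frac L2x^2-\psi(x)$ with $\psi(0)=\psi'(0)=0$. The noise condition holds as long as $\beta+\lambda y_4\le1$. Prescribe $\psi'=-\lambda a_2y_2$ at $x_*=-(\beta+\lambda y_4+\lambda a_2y_2)/L$, and $\psi'=-\lambda a_3y_3$ at $x_1=-(\gamma_-+\alpha y_1)$. The weights and the interpolant are chosen as before, and (F2) again shows that the step is accepted for small $\lambda$.
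\end{proof}

\subsection{Exact Line Search}
Now $\bfx_{k+1}=\bfx_k-\gamma_k\bfg_k$, where $\gamma_k$ is determined by $\inn{\bfg_{k+1}}{\bfg_k}=0$. Since $\norm{\bfg_k}^2=\inn{\bfg_k-\bfg_{k+1}}{\bfg_k}$, we have $\gamma_k\in[1/L,1/\mu]$. On every run, the sum $h_{01}+\dots+h_{N-1,N}+h_{N*}$ equals
\[
E:=f_0-\sum_{k=0}^{N-1}Q(\bfg_k-\bfg_{k+1},\bfx_k-\bfx_{k+1})-Q(\bfg_N,\bfx_N).
\]
Thus $E$ is valid. Because $Q$ is positive definite, $E=f_0-\inn{C_0}G$ with $C_0\succ0$. We will also use the following identity, which is checked by expanding both sides:
\begin{equation}\label{eq:three}
h_{ik}=h_{ij}+h_{jk}+\frac{\inn{\bfp_i-\bfp_j}{\bfg_j-\bfg_k-\mu(\bfx_j-\bfx_k)}}{L-\mu}.
\end{equation}

\begin{theorem}\label{thm:exact}
For $N\ge7$, gradient descent with exact line search has no exact SDP. Moreover, for every shadow $S$ that contains all runs, there are $C\succ0$ and $t$ such that
\begin{equation}\label{eq:pd}
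\inn CG\le t\,(f_0-f_*)
\end{equation}
holds on all runs but fails at a point of $S$. Both statements also hold in any fixed dimension $n\ge2$.
\end{theorem}
\begin{proof}
We first realize arbitrary steps $\gamma_0,\dots,\gamma_{N-1}\in(1/L,1/\mu)$ by a run with $E=0$. Let $\bfe_0,\bfe_1$ be orthonormal and let $r>0$ be small. Let the last triple $(\bfx_N,\bfg_N,f_N)=(0,0,0)$ be that of the minimizer. For $k<N$, set
\[
\bfg_k=r^{k^2}\bfe_{k\bmod2},\qquad\bfx_k=\bfx_{k+1}+\gamma_k\bfg_k,\qquad f_k=f_{k+1}+Q(\bfg_k-\bfg_{k+1},\gamma_k\bfg_k).
\]
Consecutive gradients are orthogonal, $h_{k,k+1}=0$ for all $k$, and $E=0$. We check the other interpolation inequalities. For $j>i$, as $r\to0$,
\[
\frac{h_{ji}}{\norm{\bfg_i}^2}\longrightarrow\gamma_i-2Q(1,\gamma_i)=\frac{(L\gamma_i-1)(1-\mu\gamma_i)}{L-\mu}>0 .
\]
For $j\ge i+2$, identity~\eqref{eq:three} gives
\begin{align*}
(L-\mu)(h_{ij}-h_{i+1,j})&=\big\langle(L\gamma_i-1)\bfg_i+\bfg_{i+1},\ (1-\mu\gamma_{i+1})\bfg_{i+1}+O(\norm{\bfg_{i+2}})\big\rangle\\
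&=\big(1-\mu\gamma_{i+1}+O(r^2)\big)\norm{\bfg_{i+1}}^2,
\end{align*}
where we used $\norm{\bfg_i}\norm{\bfg_{i+2}}\le r^2\norm{\bfg_{i+1}}^2$. For small $r$ this is positive, so $h_{ij}\ge h_{j-1,j}=0$. By Theorem~\ref{thm:interp}, the data form a run.

Given $P$, choose $\alpha>0$ with $1+\alpha y_i<L/\mu$ for all $y\in P$ and all $i$. For $i=1,\dots,4$ and $k=2(i-1)$, use the step $\gamma_k=(1+\alpha y_i)/L$. Fix the other steps arbitrarily in $(1/L,1/\mu)$, and choose one $r$ that works for all $y\in P$. Set
\[
\bfw_0=\bfg_0,\qquad\bfw_i=\frac{L(\bfx_k-\bfx_{k+1})-\bfg_k}{\alpha r^{k^2}}\quad(k=2(i-1)),\qquad\Phi=\sum_{k\in\{2,4,6\}}\norm{\bfg_k-r^{k^2}\bfg_0}^2 .
\]
On a limit run with $\Phi=0$, every $\bfw_i$ is a nonnegative multiple of $\bfw_0$, so $w$ is aligned. On the constructed runs, $\Phi=0$ and $\bfw_i=y_i\bfw_0$. Theorem~\ref{thm:criterion} gives the first statement.

For the second, suppose that $S$ has size $m$, contains all runs, and satisfies every valid inequality of the form~\eqref{eq:pd}. Let $\ell$ be a valid functional of $G$. For large $t$, the valid inequality $\ell+tE\ge0$ has the form~\eqref{eq:pd}, so it holds on $S$. On the constructed runs, which lie in $S$, the functional $\ell+tE$ agrees with $\ell$. By (R1), the values of valid functionals of $G$ on these runs form a matrix of psd rank at most $m+1$. By the first paragraph of its proof, Lemma~\ref{lem:face} then holds for these runs. The proof of Theorem~\ref{thm:criterion} gives the same contradiction as before.
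\end{proof}

\subsection{Backtracking}\label{sec:back}
Backtracking tries the steps $\hat\gamma,\hat\gamma/\eta,\hat\gamma/\eta^2,\dots$ along $-\bfg_k$ and takes the first one with $\Delta(\gamma)\ge\epsilon\gamma\norm{\bfg_k}^2$. Every $\gamma\le2(1-\epsilon)/L$ passes this test. So the number of trials per iteration is at most a constant $B$.

Fix one of the at most $B^N$ sequences of accepted steps that occur, and record all trial points as well. By Theorem~\ref{thm:interp}, the corresponding runs form a convex cone defined by $G\succeq0$ and $O(N^2)$ linear constraints, some of them strict. Since this cone is nonempty, making all inequalities weak yields its closure. Project out the trial points, and take the Minkowski sum over all sequences. The result is an exact SDP of size $2^{O(N)}$. We now show that this enumeration cannot be replaced by anything of polynomial size.

\begin{theorem}\label{thm:back}
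Let $0<\epsilon\le1/2$ and $\eta\ge2$, and suppose that two trial steps lie in $(1/L,1/\mu)$. Then the smallest exact SDP for $N$ steps of gradient descent with backtracking has size between $2^{\Omega(N^{2/13})}$ and $2^{O(N)}$.
\end{theorem}
\begin{proof}
Only the lower bound remains. Let $a<b$ be consecutive trial steps in $(1/L,1/\mu)$, and let $r>0$ be small. Given $\gamma_0,\dots,\gamma_{N-1}\in\{a,b\}$, define points on $\R$ by $x_N=r^N/L$ and $x_k=x_{k+1}+\gamma_kr^k$. Let $f(0)=0$, and let $f'$ be piecewise linear with $f'(x_k)=r^k$ and slope $L$ outside $[x_N,x_0]$. The other slopes are $(1-r)/\gamma_k$. So for small $r$ we have $f\in\FmuL$, with minimizer $0$.

At $x_k$, the step $\gamma_k$ passes the test, because $\Delta(\gamma_k)=\gamma_kr^{2k}(1+r)/2$. We also have
\[
x_k=\gamma_kr^k(1+O(r)),\qquad f(x_k)=\tfrac12\gamma_kr^{2k}(1+O(r)).
\]
Every earlier trial step is at least $2\gamma_k$. It leads to a negative point where $f\ge\frac L2\gamma_k^2r^{2k}(1-O(r))$. Since $L\gamma_k>1$, this exceeds $f(x_k)$, and the trial is rejected. Thus, for one small $r$, every sequence in $\{a,b\}^N$ is realized by a run with $g_k=r^k$.

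Write $\bfs_k=\bfx_k-\bfx_{k+1}$, and set
\[
\Phi=\sum_{k=0}^{N-1}\Big(\norm{\bfg_k-r^k\bfg_0}^2+\inn{\bfs_k-a\bfg_k}{\bfs_k-b\bfg_k}\Big),\qquad\bfw_0=\bfg_0,\qquad\bfw_{k+1}=\frac{\bfs_k-a\bfg_k}{(b-a)r^k}.
\]
The functional $\Phi$ is valid, because no trial step lies strictly between $a$ and $b$. On a limit run with $\Phi=0$, we have $\bfw_i=y_i\bfw_0$ for some $y\in\{0,1\}^N$. The constructed runs have $\Phi=0$ and $\norm{\bfw_0}=1$, and they realize every $y$.

Let $\pi(y)=\sum_{i,j=0}^NA_{ij}y_iy_j$, with $y_0=1$, be nonnegative on $\{0,1\}^N$. The functional $\sum A_{ij}\inn{\bfw_i}{\bfw_j}$ is then nonnegative on limit runs with $\Phi=0$, and it takes the value $\pi(y)$ on the run that realizes $y$. Lemma~\ref{lem:face} and (R4) complete the proof.
\end{proof}

\section{Characterizing the Methods with an Exact SDP}\label{sec:general}
In this section the algorithm is any \emph{black-box} method. This means that each run depends on $f$ only through its values and gradients at finitely many points and at the minimizer. An analysis \emph{with $\nu$ auxiliary points} also records $\nu$ arbitrary points, with their gradients and values. For a fixed-step method, Theorem~\ref{thm:interp} gives an exact SDP for every $\nu$.

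By~\eqref{eq:coco}, two auxiliary points can be used to enforce the sign of an inner product. The next lemma shows that they enforce nothing beyond~\eqref{eq:coco}.

\begin{lemma}\label{lem:attach}
Take finitely many $\FmuL$-interpolable triples, and vectors $\bfa,\bfb$ with $(L-\mu)\inn\bfa\bfb\ge\norm\bfa^2$. Then two triples with $\bfx'-\bfx=\bfb$ and $\bfp'-\bfp=\bfa$ can be added so that the data remain interpolable.
\end{lemma}
\begin{proof}
Put $\psi_i=\frac L2\norm{\bfx_i}^2-f_i$. In terms of $(\bfx_i,\bfp_i,\psi_i)$, the inequality $h_{ji}\ge0$ reads
\[
\psi_i-\psi_j-\inn{\bfp_j}{\bfx_i-\bfx_j}\ge\frac{\norm{\bfp_i-\bfp_j}^2}{2(L-\mu)} .
\]
Take a unit vector $\bfe$ and numbers $M_1>\max_i\norm{\bfp_i}$ and $M_2>M_1+\norm\bfa$. Add the triples
\begin{align*}
(\bfx,\bfp,\psi)&=(T\bfe,\ M_2\bfe,\ M_1T),\\
(\bfx',\bfp',\psi')&=\big(T\bfe+\bfb,\ M_2\bfe+\bfa,\ M_1T+M_2\inn\bfe\bfb+\tfrac12\inn\bfa\bfb\big).
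\end{align*}
In both inequalities between the new triples, the left-hand side is $\frac12\inn\bfa\bfb$, so they hold. In each inequality between a new and an old triple, the left-hand side tends to $+\infty$ with $T$, and the right-hand side does not depend on $T$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\bfs,\bfb_1,\dots,\bfb_q$ be combinations such that $\bfs$ lies in the span of $\bfb_1,\dots,\bfb_q$ on every run. Suppose that there are runs indexed by $t\in[0,1]$ along which the Gram matrix of $\bfb_1,\dots,\bfb_q$ is continuous and nonsingular, and $\bfs=\sum_jc_j(t)\bfb_j$, where $c'(0)$ exists and is nonzero. Then, with $\nu\ge8q^2$ auxiliary points, the method has no exact SDP.
\end{theorem}
\begin{proof}
Subtract $\sum_jc_j(0)\bfb_j$ from $\bfs$, apply a constant invertible linear change to the $\bfb_j$, and rescale $\bfs$. We may then assume that the $\bfb_j$ are orthonormal at $t=0$, that $c(0)=0$, and that $c'(0)=(1,0,\dots,0)$.

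Given $P$ and $\theta$, let $\zeta=\theta/(5q)$. Consider the following pairs $(\bfa,\bfb)$ of combinations:
\begin{equation}\label{eq:pairs}
\begin{gathered}
(\zeta\bfb_i\pm\bfb_j,\ \bfb_i),\qquad(2\bfb_i-\bfb_j,\ 2\bfb_i+\bfb_j)\qquad\text{for }i\ne j,\\
(\bfs,\ \bfb_1),\qquad(\bfs,\ \zeta\bfb_1\pm\bfb_j)\qquad\text{for }j\ge2 .
\end{gathered}
\end{equation}
Let $\lambda,D>0$ be chosen later. To each pair assign two auxiliary points, and include the term $\norm{\bfx'-\bfx-D\bfb}^2+\norm{\bfp'-\bfp-\bfa}^2$ in $\Phi$. To each $j\in\{2,3,4\}$ assign two more auxiliary points, include $\norm{\bfx'-\bfx-D\bfb_1}^2$ in $\Phi$, and set $\bfw_j=\bfp'-\bfp$. This uses $2(3q^2-q+2)\le8q^2$ points. Finally, set $\bfw_0=\bfb_1$ and $\bfw_1=\bfs/\lambda$.

We check (a). On a limit run with $\Phi=0$, inequality~\eqref{eq:coco} gives $\inn{\bfw_j}{\bfb_1}\ge0$ for $j=2,3,4$. It also gives
\begin{equation}\label{eq:D}
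D(L-\mu)\inn\bfa\bfb\ge\norm\bfa^2
\end{equation}
for each pair in~\eqref{eq:pairs}. If $\bfb_1=0$, then $\bfs=0$ by~\eqref{eq:D}, and $w$ is aligned. Suppose that $\bfb_1\ne0$. The pairs give $\norm{\bfb_j}\le2\norm{\bfb_i}$ for all $i,j$, so all $\bfb_j$ are nonzero. With $\bfe_j=\bfb_j/\norm{\bfb_j}$, they further give
\[
|\inn{\bfe_i}{\bfe_j}|\le\zeta\quad(i\ne j),\qquad\inn\bfs{\bfe_1}\ge0,\qquad|\inn\bfs{\bfe_j}|\le2\zeta\norm\bfs\quad(j\ge2).
\]
In particular, the Gram matrix of the $\bfe_j$ is at least $\frac12I$. The Gram matrix of $\bfs,\bfb_1,\dots,\bfb_q$ is singular on all runs, hence on limit runs. So $\bfs$ lies in the span of the $\bfe_j$. The vector $\bfv=\bfs-\inn\bfs{\bfe_1}\bfe_1$ lies in that span too, and $|\inn\bfv{\bfe_j}|\le3\zeta\norm\bfs$ for all $j$. Therefore
\[
\norm\bfv^2\le2\sum_j\inn\bfv{\bfe_j}^2\le18q\zeta^2\norm\bfs^2\le\theta^2\norm\bfs^2 .
\]
Replacing $\bfw_1$ by its projection on $\bfe_1$ proves (a), for all $\lambda$ and $D$.

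We check (b). For $y\in P$, take the run with $t=\lambda y_1$. As $\lambda\to0$, the Gram matrix of the $\bfb_j$ tends to $I$, and $\norm{\bfs/\lambda-y_1\bfb_1}\to0$. So we can fix $\lambda$ such that, on all these runs, $\norm{\bfw_1-y_1\bfw_0}\le\theta\norm{\bfw_0}$ and $\inn\bfa\bfb>0$ for every pair in~\eqref{eq:pairs}. Then fix $D$ so large that~\eqref{eq:D} holds on these runs for all those pairs, and also for the pairs $(y_j\bfb_1,\bfb_1)$ with $j=2,3,4$. Starting from the recorded triples, the triples on which the run depends and that of the minimizer, apply Lemma~\ref{lem:attach} successively to each $(\bfa,D\bfb)$. The result is a run with $\Phi=0$ and $\bfw_j=y_j\bfw_0$ for $j=2,3,4$. Theorem~\ref{thm:criterion} now applies.
\end{proof}

For example, on $f(x)=\frac\rho2x^2$ with $\rho\in[\mu,L]$, the Polyak step $(f_k-f_*)/\norm{\bfg_k}^2$ equals $1/(2\rho)$, and the Barzilai--Borwein step equals $1/\rho$. So Theorem~\ref{thm:general} applies to both methods with $q=1$.

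More generally, let $\bfx_k-\bfx_0$ lie in the span of $\bfg_0,\dots,\bfg_{k-1}$ on every run, and suppose that the Gram matrices of runs form a semialgebraic set. Where these gradients are independent, the coefficients of $\bfx_k-\bfx_0$ are smooth functions of $G$. A semialgebraic set is a finite union of connected smooth manifolds~\cite[Section~2.9]{BCR}. If the coefficients take infinitely many values, then they have nonzero derivative along a path in one of these manifolds, and Theorem~\ref{thm:general} applies. Hence such a method can have an exact SDP for every $\nu$ only if, on runs with independent gradients, it chooses among finitely many fixed-step methods.

For gradient methods we get an equivalence. Say that a method $\bfx_{k+1}=\bfx_k-\gamma_k\bfg_k$ is \emph{defined by linear tests} if its runs are specified by a Boolean combination of finitely many inequalities $\ell\ge0$. Here each $\ell$ is a functional of the data at the iterates and at finitely many trial points, and the trial points are combinations. Since $\gamma_k\norm{\bfg_k}^2=\inn{\bfx_k-\bfx_{k+1}}{\bfg_k}$, this covers the Polyak step and all the noiseless rules of Section~\ref{sec:ls}.

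\begin{theorem}\label{thm:dichotomy}
Consider $N$ steps of a gradient method defined by linear tests. There is an exact SDP for every number of auxiliary points if and only if the step sizes $\gamma_k$ take finitely many values on the runs with $\bfg_k\ne0$. Otherwise there is none with eight auxiliary points.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:interp} and the Tarski--Seidenberg theorem, the Gram matrices of runs form a semialgebraic set. If some $\gamma_k$ takes infinitely many values, the preceding argument lets us apply Theorem~\ref{thm:general} with $\bfs=\bfx_k-\bfx_{k+1}$ and $\bfb_1=\bfg_k$.

Conversely, suppose that there are finitely many step sizes. Fix a sequence of step sizes and an outcome of every test. The corresponding runs, with their trial and auxiliary points, form a convex cone defined by $G\succeq0$ and finitely many weak or strict linear inequalities. As in Section~\ref{sec:back}, close the nonempty cones, project out the trial points, and take the Minkowski sum.
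\end{proof}

\section{Consequences for the SOS Hierarchy}\label{sec:sos}

\subsection{Collapse of the Original Hierarchy}
Given constraints $h_i\ge0$ and $v_j=0$, a \emph{certificate} for a functional $\ell$ is a polynomial identity
\begin{equation}\label{eq:putinar}
\ell=\sigma_0+\sum_i\sigma_ih_i+\sum_j\vartheta_jv_j,
\end{equation}
where the $\sigma_i$ are sums of squares. It has \emph{level $d$} if all terms have degree at most $2d$. In~\cite{TVT}, the variables are the function values and the coordinates of the vectors in a fixed dimension $n$.

The constraints used in~\cite{TVT} are linear in $(\bff,G)$. The natural nonlinear constraint for a line search says that the step $\bfs=\bfx_k-\bfx_{k+1}$ is parallel to the gradient:
\begin{equation}\label{eq:parallel}
\norm\bfs^2\norm{\bfg_k}^2-\inn\bfs{\bfg_k}^2=0 .
\end{equation}
All of these are homogeneous. The familiar device of comparing terms of lowest order then shows that higher levels add nothing.

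\begin{theorem}\label{thm:collapse}
Let all $h_i$ and $v_j$ be homogeneous polynomials of positive degree in $(\bff,G)$. If a functional has a certificate of some level in some dimension, then it has a level-one certificate in every dimension that uses only the linear constraints. In particular, all levels of the hierarchy of~\cite{TVT} give the same bound, independently of $n$.
\end{theorem}
\begin{proof}
Set all coordinates but the first to zero in~\eqref{eq:putinar}, so that $G=\xi\xi^\top$ for a vector of scalar variables $\xi$. Substitute $(\lambda^2\bff,\lambda\xi)$ for $(\bff,\xi)$. A constraint of degree $e$ is multiplied by $\lambda^{2e}$. The coefficient of $\lambda^0$ gives $\sigma_0(0)=0$, so every polynomial squared in $\sigma_0$ vanishes at the origin. The coefficient of $\lambda^2$ then gives
\[
\ell=\inn UG+\sum_{h_i\text{ linear}}\sigma_i(0)h_i+\sum_{v_j\text{ linear}}\vartheta_j(0)v_j
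\]
with $U\succeq0$. Both sides are linear in $(\bff,G)$, and the points $(\bff,\xi\xi^\top)$ span the whole space. So the identity holds for all $(\bff,G)$. In every dimension, $\inn UG$ is a sum of squares of linear forms.
\end{proof}

\subsection{A Convergent Hierarchy}
The collapse is caused by the trivial run that starts at the minimizer, and it disappears once this run is excluded. Consider one of the rules of Section~\ref{sec:inexact} with $\delta=0$. For the Armijo rule, include the trial points $\bfx_k+\eta(\bfx_{k+1}-\bfx_k)$ among the variables. Use the following constraints on $(\bff,G)$:
\begin{enumerate}
\item nonnegativity of the principal minors of $G$, and the interpolation inequalities;
\item for each step, equation~\eqref{eq:parallel}, the bounds $\gamma_-\norm{\bfg_k}^2\le\inn\bfs{\bfg_k}$ and $\mu^2\norm\bfs^2\le4\norm{\bfg_k}^2$, and the inequalities of the rule with $\gamma\norm{\bfg_k}^2$ written as $\inn\bfs{\bfg_k}$;
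\item the normalization $f_0-f_*=1$, and a redundant constraint $R^2-\norm{(\bff,G)}^2\ge0$.
\end{enumerate}
A suitable $R$ exists because the method is a descent method and $f\in\FmuL$. By Theorem~\ref{thm:interp} and (F1), these constraints describe exactly the runs with $f_0-f_*=1$.

Let $\mathcal D_d$ be the set of functionals of the data at the iterates that have a level-$d$ certificate in the variables $(\bff,G)$, and let
\[
t_d(\mathcal P)=\inf\{t:\ t(f_0-f_*)-\mathcal P\in\mathcal D_d\}.
\]
This is an SDP whose size does not depend on the dimension. By the Cauchy--Binet formula, the principal minors of $G$ are sums of squares of polynomials in the coordinates. So each such certificate gives a certificate in the coordinates for every $n$ simultaneously.

\begin{theorem}\label{thm:hierarchy}
For every performance measure $\mathcal P$, the bounds $t_d(\mathcal P)$ decrease to $t_*(\mathcal P)$. If $N\ge2$, then for every $d$ there are $\mathcal P$ and $d'>d$ with $t_{d'}(\mathcal P)<t_d(\mathcal P)$.
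\end{theorem}
\begin{proof}
The function class and the rules are invariant under $f(\bfx)\mapsto c^2f(\bfx/c)$. Hence every nonzero run is a positive multiple of a normalized one, and $t_d\ge t_*$. If $t>t_*(\mathcal P)$, then $t(f_0-f_*)-\mathcal P$ is strictly positive on the normalized runs. Putinar's theorem~\cite{Put} states that a polynomial which is strictly positive on a set described by polynomial constraints, one of them a ball constraint, has a certificate~\eqref{eq:putinar}. This proves convergence.

Let $N\ge2$, and suppose that $t_d(\mathcal P)=t_*(\mathcal P)$ for one $d$ and all $\mathcal P$. For a valid $\ell$, take $\mathcal P=-\ell$, so that $t_d(\mathcal P)\le0$. Since $f_0-f_*\in\mathcal D_d$, we get $\ell+\tau(f_0-f_*)\in\mathcal D_d$ for all $\tau>0$. So the shadow $\mathcal D_d$ is dense in the cone of valid functionals, and its dual cone is an exact SDP. This contradicts Theorem~\ref{thm:inexact}. Hence $t_d(\mathcal P)>t_*(\mathcal P)$ for some $\mathcal P$, and convergence provides $d'$.
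\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
The exactness of semidefinite performance estimation depends on the step sizes being fixed. Finitely many possible step sizes can force an SDP of superpolynomial size, and the classical line searches admit no exact SDP at all. For these methods, an analysis that is to be tight for all performance measures must use an infinite family of SDPs or leave semidefinite programming. This supports the proposal in~\cite{TVT} to use a hierarchy, provided that the hierarchy is normalized.

Several questions remain open. We do not know whether one noiseless step of the Armijo, Goldstein or Wolfe rule, without auxiliary points, has an exact SDP. We also do not know whether the auxiliary points in Theorem~\ref{thm:dichotomy} can be replaced by further iterations of the method. Finally, our reduction to the copositive cone is not quantitative. It would be useful to know how large an SDP must be to approximate the worst case of a line search to a given accuracy.

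\end{document}
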